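# A Short Proof of a Corrected Limit Theorem for Local GMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency and asymptotic normality of Lewbel's local Generalized Method of Moments estimator are deduced from one elementary uniform bound. The theorem as printed in 2006 needs correction. It is proved here with the right normalization and with added interiority, rank, kernel tail, Lipschitz and continuity conditions.

JEL Codes: C14, C13. Keywords: Local GMM, Conditional Moments, Kernel Estimation, Asymptotic Normality.

Let $W$ be a random vector, $Z$ a $d$ dimensional subvector with density $f$, and $g$ a known vector valued function. At a given point $z$, an unknown $q_0=q_0(z)$ in a set $\Theta\subset\mathbb R^p$ is defined by

$$E[g(q_0,W)\mid Z=z]=0. \tag{1}$$

Lewbel (2006) estimates $q_0$ by putting kernel weights into the Generalized Method of Moments (GMM) of Hansen (1982). With kernel $K$, bandwidth $b$ and weight matrix $\Omega_n$, the estimator is

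$$\widehat q\in\arg\min_{q\in\Theta}S_n(q)^T\Omega_nS_n(q),\qquad S_n(q)=\frac1{nb^d}\sum_{i=1}^n g(q,W_i)K_i,\qquad K_i=K\Big(\frac{z-Z_i}{b}\Big). \tag{2}$$

His Theorem 1 says that $\widehat q$ is consistent and asymptotically normal. Related local estimators are studied by Carroll, Ruppert, and Welsh (1998), Gozalo and Linton (2000), and Bravo (2023, 2026).

The proofs of such results known to me have two stages. The first obtains consistency, usually from a uniform law of large numbers and a theorem on extremum estimators. The second needs another uniform approximation near $q_0$. Lewbel, like Newey and McFadden (1994), expands the first order conditions, which requires convergence of the sample Jacobian at random points. Pakes and Pollard (1989) and van der Vaart (1998, Theorem 5.21) use stochastic equicontinuity instead, and obtain it from empirical process theory.

The proof below has one stage. A single bound, valid on all of $\Theta$ and proved by adding up standard deviations over a grid, gives the convergence rate directly and then the limiting distribution. There is no preliminary consistency argument, first order condition, sample Jacobian or empirical process theory. The kernel calculations, for which Lewbel refers to standard theory, are included. The only substantial result cited is Lyapunov's central limit theorem.

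Two ideas are borrowed. The geometrically spaced grid comes from Huber (1967, Lemma 3), who uses it near the true value. The closing comparison with a linear least squares problem comes from Pakes and Pollard (1989, Theorem 3.3). The simplification consists in laying the grid over the whole parameter set, where one Lipschitz constant controls every cell, so that the first stage can be deleted.

The printed theorem cannot be proved literally, as the simplest example shows. Let $g=Y-q$ and $\Theta=[-1,1]$, with $Y$ standard normal and independent of $Z$. Let $Z$ be uniform on $[-1,1]^d$, take $z=0$, and write $\kappa=\int K(u)^2du$. With probability tending to one, $\widehat q$ equals $\sum K_iY_i/\sum K_i$. Given the $Z_i$, this ratio is centered normal with variance $\sum K_i^2/(\sum K_i)^2$, which is asymptotic to $\kappa/(nb^df(z))$. The June 2006 statement, to which I refer throughout, gives $\kappa/(nb)$. So $nb$ must become $nb^d$, and the variance must be divided by $f(z)$. Some regularity conditions are also missing. They are collected in Assumption A3.

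Fix a version of the conditional law of $W$ given $Z=x$, with mean $E_x$ and variance $\mathrm{Var}_x$. Define

$$m(q,x)=f(x)E_x\,g(q,W),\qquad R(q,x)=f(x)E_x\frac{\partial g(q,W)}{\partial q^T},\qquad V(x)=f(x)^2\,\mathrm{Var}_x\,g(q_0,W).$$

Then $R=R(q_0,z)$ and $V=V(z)$ are Lewbel's matrices. The first two assumptions are his.

**Assumption A1.** The $W_i$ are independent copies of $W$. The point $z$ is interior to the support of $Z$, and $f(z)>0$. The set $\Theta$ is compact, $g$ is twice differentiable in $q$, and $q_0$ is the only solution of (1) in $\Theta$. The matrices $\Omega_n$ and their constant probability limit $\Omega$ are symmetric positive definite.

**Assumption A2.** The kernel $K$ is a symmetric probability density with $\int K^\eta<\infty$ for some $\eta>2$. For each $q\in\Theta$, the functions $f(x)^\eta E_x|g(q,W)|^\eta$, $V(x)$, $R(q_0,x)$ and $f(x)^2\,\mathrm{Var}_x[\partial g(q,W)/\partial q]$ are finite and continuous at $x=z$, and $m(q,\cdot)$ is twice continuously differentiable at $z$.

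**Assumption A3.**

(a) The point $q_0$ is interior to $\Theta$, $R$ has full column rank, and $f$ is continuous at $z$.

(b) $\int|u|^2K(u)du<\infty$, and $f(x)E_x[1+|g(q_0,W)|^\eta]$ is bounded on a neighborhood $U$ of $z$ that contains $z-b\,\mathrm{supp}K$ for all small $b$.

(c) $|g(q,W)-g(q',W)|\le L(W)|q-q'|$ for all $q,q'\in\Theta$, where $f(x)E_xL(W)^2$ is bounded on $U$.

(d) $R(q,x)$ is jointly continuous at $(q_0,z)$.

The rank condition is implicit in the printed variance, and interiority is implicit in Lewbel's first order conditions. For a compactly supported kernel, (b) follows from A2 and (a), with $U$ a small ball. Parts (c) and (d) are versions, uniform in $q$, of the two conditions that A2 places on $\partial g/\partial q$. The original proof needs such uniformity when it passes from pointwise to uniform convergence and when it replaces the sample Jacobian by $R$.

**THEOREM 1:** Suppose A1, A2 and A3 hold, $nb^d\to\infty$ and $nb^{d+4}\to0$. Then every measurable solution $\widehat q$ of (2) is consistent for $q_0$, and

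$$(nb^d)^{1/2}(\widehat q-q_0)\to^d N\Big[0,\ \frac{\kappa}{f(z)}\,(R^T\Omega R)^{-1}R^T\Omega V\Omega R\,(R^T\Omega R)^{-1}\Big].$$

If $V$ is invertible and $\Omega=V^{-1}$, the variance reduces to $\kappa(R^TV^{-1}R)^{-1}/f(z)$. The proof makes no use of second derivatives in $q$.

None of the four parts of A3 can simply be deleted. Each example below satisfies A1, A2 and the other three parts, and none is needed for the proof. Take $d=1$, $z=q_0=0$, $b=n^{-1/3}$ and $\Omega_n=I$, so that $(nb)^{1/2}=1/b$. Let $Z$ be uniform on $[-1,1]$ and $Y,Y'$ standard normal, all independent. Unless stated otherwise, $\Theta=[-1,3]$ and $K$ is uniform on $[-1,1]$.

*Without (a).* Let $g=Y-q$ and $\Theta=[0,1]$. Then $\widehat q$ is never negative.

*Without (b).* Let $g=Y+Z^2-q$ and let $K$ be the Cauchy density. Then $ES_n(0)\sim b/\pi$, and the limiting law of $\widehat q/b$ has mean $2/\pi$.

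*Without (c).* Let $J$ be a further independent variable with $P(J=j)=2^{-j}$ for $j\ge1$. Let $\phi_1,\phi_2,\dots$ be smooth functions with maximum 1 and disjoint supports in $(1,2)$. Put

$$g=\big(Y[1+4^J\phi_J(q)]-q,\ \ Y'\max(1-q,0)^3\big)^T.$$

At each $q$ at most one $\phi_j$ contributes, so all the moments in A2 are finite. Let $j^*$ be the largest $J_i$ among the $N$ observations with $K_i>0$. Then $4^{j^*}/N\to\infty$ in probability. Hence the first component of $S_n$ is positive at the peak of $\phi_{j^*}$ with probability tending to $1/2$, while it is negative at $q=1$ with probability tending to one. When both happen, $S_n$ has a zero in $(1,2)$, and the second component almost surely excludes zeros below 1. So $\widehat q$ is inconsistent.

*Without (d).* Let $\phi\ge0$ be smooth, not identically zero and supported in $[1,2]$, with $|\phi'|\le1/2$. Put $g=Y-q-|Z|\phi(q/|Z|)$, the last term being zero at $Z=0$. For each fixed $q$ that term vanishes when $Z$ is near zero, so A2 holds. The function $S_n$ is decreasing, and

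$$2S_n(bh)/b\to^dN[-\Psi(h),1],\qquad \Psi(h)=h+\int_0^1u\,\phi(h/u)\,du.$$

Thus $P(\widehat q/b\le h)\to\Phi(\Psi(h))$, where $\Phi$ is the standard normal distribution function. This limit is not normal, because $\Psi(h)=h$ for $h\le0$ and $\Psi(h)>h$ for $0<h<1$.

**PROOF OF THEOREM 1:** Translate $\Theta$ so that $q_0=0$, and put $r=(nb^d)^{1/2}$. Then $r\to\infty$ and $rb^2\to0$, so $b\to0$. Throughout, $n$ is large and $C$ denotes a constant that may change. All moments are computed by the change of variables

$$nE[h(W_1)K_1^s]=r^2\int K(u)^s f(z-bu)\,E_{z-bu}h(W)\,du,\qquad 1\le s\le\eta. \tag{3}$$

Here $\int K^s<\infty$, and only points $z-bu$ in $U$ contribute.

*The moments at the true value.* Write $rS_n(0)=\sum X_i$, where $X_i=g(0,W_i)K_i/r$. The function $m(0,\cdot)$ is bounded on $U$ and has a second order expansion at $z$, where it vanishes. It therefore differs on $U$ from a linear function of $x-z$ by at most $C|x-z|^2$. The linear function integrates to zero against the symmetric kernel. Also, as $x\to z$,

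$$f(x)E_x[g(0,W)g(0,W)^T]=\frac{V(x)+m(0,x)m(0,x)^T}{f(x)}\to\frac V{f(z)}.$$

So (3), A3(b) and dominated convergence give

$$nEX_1=O(rb^2)\to0,\qquad nEX_1X_1^T\to\kappa V/f(z),\qquad nE|X_1|^\eta=O(r^{2-\eta})\to0.$$

These are the conditions of Lyapunov's theorem for an array with independent, identically distributed terms in each row. It yields

$$rS_n(0)\to^dN[0,\kappa V/f(z)]. \tag{4}$$

*The uniform bound.* Let $D(q)=S_n(q)-S_n(0)$ and $w(q)=|q|+1/r$. The claim is that

$$\sup_{q\in\Theta}\frac{|D(q)-m(q,z)|}{w(q)}\to^p0. \tag{5}$$

Consider first the mean of $D$. Define $\rho$ by $\rho(0,x)=0$ and

$$m(q,x)-m(0,x)=Rq+|q|\rho(q,x).$$

By A3(b,c), $f(x)E_xL\le C$ on $U$. Hence $m$ is Lipschitz in $q$ uniformly over $x\in U$, and $\rho$ is bounded on $\Theta\times U$. Since each $m(q,\cdot)$ is continuous at $z$, it also follows that $\rho$ is jointly continuous at $(q,z)$ for $q\ne0$. The same holds at $(0,z)$ by A3(d), because $m(q,x)-m(0,x)=\int_0^1R(tq,x)q\,dt$ for small $q$. As $\Theta$ is compact, $\delta(x)=\sup_q|\rho(q,x)-\rho(q,z)|$ tends to zero as $x\to z$. By (3) and dominated convergence, uniformly in $q$,

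$$|ED(q)-m(q,z)|\le|q|\int K(u)\,\delta(z-bu)\,du=o(1)|q|.$$

Now let $\nu=D-ED$. Independence, (3) and A3(c) give $E|\nu(q)|^2\le C|q|^2/r^2$, and hence $E|\nu(q)|/w(q)\le C/r$. Moreover $\nu$ is Lipschitz with constant

$$\Lambda=r^{-2}\sum_{i=1}^n\big\{L(W_i)K_i+E[L(W_i)K_i]\big\},$$

and $E\Lambda\le C$ by (3).

Put $\epsilon=1/\log r$, and cut each coordinate axis at the points $\pm t_j$, where $t_j=[(1+\epsilon)^j-1]/r$ for $j\ge0$. Since $t_{j+1}-t_j=\epsilon(t_j+1/r)$, a resulting box that contains $q$ has diameter at most $\sqrt p\,\epsilon\,w(q)$. A bounded interval contains $O(\epsilon^{-1}\log r)$ cuts, so $O((\log r)^{2p})$ boxes meet $\Theta$. Choose a nonrandom point $q^*\in\Theta$ in each of them, and let $T$ be the sum of $|\nu(q^*)|/w(q^*)$ over these points. Then

$$ET=O\big((\log r)^{2p}/r\big)\to0.$$

For any $q\in\Theta$, with $q^*$ the chosen point of its box,

$$|\nu(q)|\le T\,w(q^*)+\Lambda|q-q^*|\le\big[T(1+\sqrt p\,\epsilon)+\Lambda\sqrt p\,\epsilon\big]\,w(q).$$

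The bracket is $o_p(1)$ and does not depend on $q$. This proves (5).

*The estimator.* Continuity of $\rho$ at $(0,z)$ gives $m(q,z)=Rq+o(|q|)$, and $R$ has full column rank. Away from the origin, $m(\cdot,z)$ is continuous and nonzero on the compact set $\Theta$. So there is a $c>0$ with $|m(q,z)|\ge c|q|$ on all of $\Theta$.

Let $\|v\|^2=v^T\Omega_nv$. With probability tending to one, this norm lies between two fixed positive multiples of the Euclidean norm. Since $\|S_n(\widehat q)\|\le\|S_n(0)\|$, (4) gives $D(\widehat q)=O_p(1/r)$. By (5),

$$c|\widehat q|\le|m(\widehat q,z)|\le O_p(1/r)+o_p(1)(|\widehat q|+1/r).$$

Therefore $\widehat q=O_p(1/r)$, and in particular $\widehat q$ is consistent.

Finally let $\ell(q)=S_n(0)+Rq$. The minimizer of $\|\ell(q)\|$ over $\mathbb R^p$ is

$$\bar q=-(R^T\Omega_nR)^{-1}R^T\Omega_nS_n(0).$$

It is $O_p(1/r)$, so by A3(a) it lies in $\Theta$ with probability tending to one. At both $\widehat q$ and $\bar q$ we have $\ell=O_p(1/r)$ and, by (5) and the expansion of $m(\cdot,z)$, $S_n=\ell+o_p(1/r)$. The residual $\ell(\bar q)$ is $\Omega_n$-orthogonal to the columns of $R$. Pythagoras' theorem and the definition of $\widehat q$ now give

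$$\|R(\widehat q-\bar q)\|^2=\|\ell(\widehat q)\|^2-\|\ell(\bar q)\|^2=\|S_n(\widehat q)\|^2-\|S_n(\bar q)\|^2+o_p(r^{-2})\le o_p(r^{-2}).$$

Hence

$$r\widehat q=r\bar q+o_p(1)=-(R^T\Omega R)^{-1}R^T\Omega\,rS_n(0)+o_p(1),$$

and (4) gives the stated limit. ∎
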